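\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}

\title{Nearly parametric rates for the frequency of turns and speed changes in Markov switching linear walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How often does a tracked particle turn or change its speed, if the noise is too strong to identify the individual events? We study planar tracks whose velocity runs through an arbitrary sequence at the ticks of an independent Poisson clock with a known, small rate $\lambda$ per frame. This covers all hidden Markov jump models with jump rates at most $\lambda$. The noise is Gaussian with known covariance, and $N$ is the expected number of ticks. For the independent errors of the linear walk, and more generally for subdiffusive power law noise, we estimate the number of changes of any given type, up to a fixed tolerance at the boundary of the type, with error $N^{-1/2+C\lambda}$ per tick. This holds at every noise level, with an absolute constant $C$, and no estimator is uniformly faster than $N^{-1/2}$. For random walk noise the optimal exponent instead tends to zero as the noise level $\sigma$ grows. For continuously exposed frames we determine the minimax exponent up to constant factors. The smallest attainable tolerance is then of order $\sigma\lambda^{3/2}/\log^2N$ for the linear walk and $\sigma\lambda^{1/2}/\log N$ for the random walk. The estimator deconvolves velocity estimates from long windows and extrapolates to window size zero.
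\end{abstract}

\section{Introduction}

\subsection{Motivation}

Cell organelles often travel along nearly straight sections, separated by abrupt changes of direction or speed. Plomer et al.~\cite{Plomer} describe such tracks by the Linear Walk (LW), a continuous piecewise linear path observed with independent errors. They compare it with a biased Random Walk (RW), in which the errors accumulate, and they develop moving window methods that detect and classify change points in both models.

One of the biological goals stated in \cite{Plomer} is to learn how frequently an organelle switches between modes of movement. One of the findings is that most detected turns are close to reversals. Both concern all change points of a track, whereas a detection method returns a selection of them. It misses small changes and changes in quick succession, and a longer recording does not make these more visible. Indeed, Cook et al.~\cite{Cook} report that summaries based on counts of inferred segments depend strongly on the segmentation algorithm and the frame rate.

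We therefore ask how accurately the frequencies of turns, reversals and speed changes can be estimated from a long track at a fixed noise level, without a parametric model for the velocities. This is a deconvolution problem with Gaussian errors, so one expects very slow rates. For Markovian switching we find that the rate is nearly parametric in the LW, however strong the noise is. The same statement is false in the RW.

\subsection{State of the art}

Segmentation methods recover the number of change points when all of them are sufficiently separated and their signal to noise ratios diverge. See \cite{NOT} for scalar piecewise linear signals and \cite{DoDo} for a recent consistency theorem for multivariate tracks. The corresponding detection thresholds for changes in the mean are studied in \cite{Verzelen}. Without such conditions, intervals of significance give a lower confidence bound for the number of change points \cite{Gavioli}.

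In mathematical biology, switching is commonly described by velocity jump processes \cite{Othmer}. Inference from noisy positions is usually parametric. For example, Ceccarelli et al.~\cite{Ceccarelli} assume finitely many velocities and approximate the likelihood by limiting the number of switches per frame. Nonparametric results under Gaussian noise typically have logarithmic rates. This is so for independent observations \cite{Fan}, for hidden Markov chains \cite{Lacour}, and for jump measures of L\'evy processes with a Brownian part \cite{Gugushvili,NeumannReiss}.

The closest results concern the number of nonzero means among $N$ independent normal variables, which can be estimated without locating them \cite{CaiJin,CarpentierVerzelen}. There the resolution is of order $1/\sqrt{\log N}$ standard deviations, and a fixed gap between the nonzero means and zero does not suffice for a polynomial rate. We know of no earlier polynomial rate for the switching frequency of a nonparametric velocity jump process at a fixed Gaussian noise level.

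Several of our tools have a history. Band-limited deconvolution is standard in the work just cited, and unbiased estimation of analytic functions of a normal mean is treated in \cite{Stefanski}. Averaging noisy increments over a window is known as pre-averaging \cite{Jacod}. Extrapolation in a Poisson intensity goes back to Good and Toulmin \cite{GoodToulmin}, and a related device estimates subword counts in trace reconstruction \cite{ChenDe}. Stretching time in order to vary an effective rate, and then extrapolating this rate to zero, is the idea of zero-noise extrapolation in quantum computing \cite{Temme}. Our lower bound uses moment matching as in \cite{LNS,WuYang}.

\subsection{Aims and plan of the paper}

Section \ref{sec:model} introduces a version of the LW in which change points can occur at the ticks of a Poisson clock with rate $\lambda$. The velocities are arbitrary, and there is no minimal spacing. The noise is Gaussian with a known spectrum, whose exponent $p$ ranges from $p=1$ (RW) to $p=3$ (LW). Change points are counted by type, with a tolerance $\delta$ at the boundary of the type. All results assume that $\lambda$ is below an absolute constant and that the expected number $N$ of ticks is large.

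Our first aim is an estimator with error at most $N^{-1/2+C_0\lambda}$ per tick, for every $p>1$, every fixed noise level and every fixed $\delta$ (Theorem \ref{thm:main}). Here $C_0$ is an absolute constant, and $1/2$ cannot be replaced by a larger number. In the LW with bounded speeds, an upper bound on the noise variance is sufficient (Proposition \ref{prop:sigma}).

Our second aim is to determine the limits of any method. Theorem \ref{thm:minimax} shows that the minimax error is $N^{-\gamma}$, up to constant factors, with $\gamma$ of order
\[
\min\{1,\ \rho\,(\log N)^{(p-1)/2}\},
\]
where $\rho\le1$ is the ratio of $\delta$ to the standard error of a velocity estimated over a typical section. The upper bound in this theorem needs continuously exposed frames or $p<2$. The case $p=1$ is thus the only one in which a fixed noise level can make the exponent arbitrarily small.

The estimator and both theorems are presented in Section \ref{sec:est}. Section \ref{sec:appl} applies them to direction and speed. The proofs are given in the appendix.

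\section{The linear walk with random change points}\label{sec:model}

\subsection{Notation and model assumptions}

Time is measured in frames, and $T$ frames are recorded.

\begin{definition}[Expected process]
Let $(J(t))_{t\ge0}$ be a Poisson process with rate $\lambda$. Its jump times $t_1<t_2<\cdots$ are called \emph{ticks}, and $t_0:=0$. For a starting point $b\in\Rset^2$ and a sequence $\mu=(\mu_0,\mu_1,\ldots)$ in $\Rset^2$, the velocity and the expected process are
\[
v(t):=\mu_{J(t)},\qquad e(t):=b+\int_0^tv(s)\,ds .
\]
The tick $t_j$ is a \emph{change point} if $\mu_j\ne\mu_{j-1}$. We write $N:=\lambda T$ and $L:=\log N$.
\end{definition}

\begin{definition}[Observed track]
The observations are $X_i=\bar e_i+\varepsilon_i$, $i=1,\ldots,T$, where
\begin{equation}\label{eq:frames}
\bar e_i:=e(i)\quad\text{(\emph{snapshots})}\qquad\text{or}\qquad \bar e_i:=\int_{i-1}^ie(t)\,dt\quad\text{(\emph{exposures})}.
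\end{equation}
The noise is independent of $J$. Its two coordinates are independent copies of a centered Gaussian sequence with stationary increments. The increments have autocovariances $(2\pi)^{-1}\int_{-\pi}^{\pi}\cos(k\omega)f(\omega)\,d\omega$, where
\begin{equation}\label{eq:spec}
\kappa\sigma^2|\omega|^{p-1}\le f(\omega)\le\sigma^2|\omega|^{p-1},\qquad|\omega|\le\pi,
\end{equation}
for some $\sigma>0$, $\kappa\in(0,1]$ and $p\in[1,3]$.
\end{definition}

Let $Z_i$ be independent and standard normal in $\Rset^2$. The LW has $\varepsilon_i=\sigma Z_i$, so that $f(\omega)=4\sigma^2\sin^2(\omega/2)$ and $p=3$. The RW has $\varepsilon_i=\sigma\sum_{j\le i}Z_j$, so that $f=\sigma^2$ and $p=1$. Unless stated otherwise, $\lambda$ and $f$ are known, while $b$ and $\mu$ are unknown.

\subsection{Discussion of the model assumptions}

Our upper bounds are uniform in $\mu$. They therefore also hold for random $\mu$ independent of the clock and the noise. Repetitions in $\mu$ are allowed, so $\lambda$ is only an upper bound for the switching rate. In particular, suppose that the velocity is a function of a homogeneous Markov jump process, on any state space, with jump rates at most $\lambda$. By uniformization, this process is a Markov chain evaluated at $J(t)$, with the chain independent of $J$. Hence the model includes hidden modes, continuous distributions of speed and turning angle, and state dependent switching rates. No stationarity or mixing is required.

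Unlike in \cite{Plomer}, the change points are not tied to the frame times. Snapshots are the recording scheme of \cite{Plomer}. Exposures describe a camera whose shutter stays open, see \cite{Berglund}. Within a section of constant velocity, $\bar e_i$ is linear in $i$ in both schemes.

Condition \eqref{eq:spec} with $p=3$ also covers stationary autoregressive errors. These model a drift back to the line, an extension suggested in \cite{Plomer}. Fractional Brownian motion with Hurst index $\mathsf H\le1/2$ has $p=2-2\mathsf H$. The noise is subdiffusive exactly when $p>1$.

\subsection{Types of change points and the estimation problem}

A type is a set of pairs of velocities, before and after a tick. Distances in $\Rset^2\times\Rset^2=\Rset^4$ refer to the maximum norm.

\begin{definition}[Counts and risk]
For a Borel set $A\subset\Rset^4$ and a tolerance $\delta>0$ let
\begin{gather*}
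K(A):=\#\{j\ge1: t_j\le T,\ (\mu_{j-1},\mu_j)\in A\},\\
A^-:=\{z:\dist(z,A^c)\ge\delta\},\qquad A^+:=\{z:\dist(z,A)<\delta\}.
\end{gather*}
We call $A$ a \emph{type} if $A^+$ contains no point $(u,u)$. The error of an estimator $\hat K$ and the minimax risk are
\[
\err_A(\hat K):=\frac1N\,\dist\big(\hat K,\,[K(A^-),K(A^+)]\big),\qquad
R:=\sup_{\text{types }A}\ \inf_{\hat K}\ \sup_{b,\mu}\ \E\,\err_A(\hat K).
\]
\end{definition}

Thus a change point within $\delta$ of the boundary of $A$ may be counted or not. If there is no such change point, the error is $|\hat K-K(A)|/N$. The basic example is
\[
A_0:=\{(u,u'):\|u-u'\|_\infty\ge2\delta\}.
\]
Here $K(A_0^+)$ is the number of all change points, and $K(A_0^-)$ is the number of those of size at least $4\delta$. Finally we put
\[
\tau:=\sigma\lambda^{p/2},\qquad\rho:=\delta/\tau .
\]
The quantity $\tau$ is the order of the standard error of a velocity estimated from $1/\lambda$ frames.

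\section{Estimation of switching frequencies}\label{sec:est}

\subsection{The idea and the limits of two natural approaches}

A first approach is to detect the change points and count them. For fixed $\rho$, however, a positive fraction of the ticks cannot be classified in the worst case, even if their times are known (Remark \ref{rem:limits}).

A second approach is to estimate velocities in windows of length $a\approx1/\lambda$ and to deconvolve their empirical distribution. A band-limited function that separates $A^-$ from the complement of $A^+$ with accuracy $N^{-1/2}$ needs frequencies up to $\Omega\approx L/\delta$. Removing the noise at these frequencies inflates the standard deviation by a factor
\begin{equation}\label{eq:cost}
\exp(C\sigma^2\Omega^2a^{-p}).
\end{equation}
For $a\approx1/\lambda$ this exceeds every power of $N$.

We use much longer windows, with $a$ of order $L/\lambda$. Then \eqref{eq:cost} becomes $\exp(CL^{2-p}/\rho^2)$, which is $N^{o(1)}$ if $p>1$. Such a window contains many change points, so its average velocity says little about any of them. But after rescaling time, enlarging the window has the same effect as speeding up the clock. Once the noise is removed, the mean of a window statistic is therefore a Poisson mixture in which $a$ enters only through the intensity. This function of $a$ can be extrapolated to $a=0$, where its derivative isolates the effect of a single tick.

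\subsection{The estimator}

We estimate the velocity after time $i$ by
\[
\hat\mu(i,a):=\frac{X_{i+a}-X_i}{a}\qquad\text{or}\qquad
\hat\mu(i,a):=\frac1{a^2}\sum_{j=1}^a(X_{i+a+j}-X_{i+j}),
\]
for snapshots and exposures, respectively. In both cases
\begin{equation}\label{eq:split}
\hat\mu(i,a)=M(i,a)+\xi(i,a),\qquad M(i,a):=\int_0^2v(i+as)\,w(s)\,ds,
\end{equation}
where $\xi(i,a)$ is the contribution of the noise. The density $w$ is uniform on $[0,1]$ for snapshots and triangular on $[0,2]$ for exposures. It does not depend on $a$.

The first ingredient is a smooth version of the indicator of $A$ that has an unbiased estimator. For an integer $n\ge1$ let $\chi$ be the probability density on $\Rset^4$ proportional to
\[
\prod_{k=1}^4\left(\frac{\sin(3z_k/\delta)}{3z_k/\delta}\right)^{2n},
\]
and set $\phi:=\mathbf 1_A*\chi$ and $\Omega:=6n/\delta$.

\begin{proposition}[Deconvolution]\label{prop:deconv}
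We have $0\le\phi\le1$ and
\begin{equation}\label{eq:sandwich}
\mathbf 1_{A^-}-20\cdot9^{-n}\le\phi\le\mathbf 1_{A^+}+20\cdot9^{-n}.
\end{equation}
Let $\xi$ be centered normal in $\Rset^4$ with covariance matrix $\Sigma$. The power series $\phi_\Sigma:=\exp(-\frac12\nabla^t\Sigma\nabla)\phi$ converges uniformly, and $\E\,\phi_\Sigma(z+\xi)=\phi(z)$ for all $z$. Moreover,
\[
\|\phi_\Sigma\|_\infty\le\exp\Big(\frac{\Omega^2}2\sum_{k,l}|\Sigma_{kl}|\Big),\qquad
\|\partial_k\phi_\Sigma\|_\infty\le\Omega\|\phi_\Sigma\|_\infty .
\]
\end{proposition}

The second ingredient compares two double windows that differ by an additional gap of length $a$. We define
\begin{align*}
F(i,a)&:=\phi\big(M(i,a),M(i+3a,a)\big)-\phi\big(M(i,a),M(i+2a,a)\big),\\
\psi_j&:=\phi(\mu_j,\mu_{j+1})-\phi(\mu_j,\mu_j).
\end{align*}
Let $\mathcal F_i$ be the $\sigma$-field generated by the clock up to time $i$.

\begin{proposition}[Dependence on the window size]\label{prop:window}
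There are smooth functions $U_j$ on $[0,\infty)$ with $\E[F(i,a)\mid\mathcal F_i]=U_{J(i)}(a)$ and
\[
U_j'(0)=\lambda\psi_j,\qquad\sup_{a\ge0}|U_j^{(k)}(a)|\le(10\lambda)^k\quad\text{for all }k\ge0 .
\]
\end{proposition}

The third ingredient recovers a derivative at zero from large integer arguments. Let $\lambda\le1/400$. For an integer $m\ge1$ and $0<\beta\le1/4$, the largest and smallest window sizes are
\[
H:=\lfloor m/(100\lambda)\rfloor,\qquad h:=\lceil\beta H\rceil .
\]

\begin{proposition}[Extrapolation]\label{prop:weights}
There are weights $c_h,\ldots,c_H$ such that $\sum_ac_aP(a)=P'(0)$ for all polynomials $P$ of degree at most $m$, and
\[
\sum_{a=h}^H|c_a|\le\frac{CW}{H},\qquad W:=m^2\exp\big((C_1\lambda+3\sqrt\beta)\,m\big).
\]
The constants $C$ and $C_1$ are absolute.
\end{proposition}

Such weights can be found by linear programming. For $l=2,3$ let $\phi_{a,l}$ be the function $\phi_\Sigma$ for the covariance matrix $\Sigma$ of $(\xi(i,a),\xi(i+la,a))$, which does not depend on $i$. With $T':=T-5H$, the estimator is
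\begin{align}
\hat K(A)&:=\sum_{a=h}^Hc_aG_a,\label{eq:estimator}\\
G_a&:=\sum_{i=1}^{T'}\Big\{\phi_{a,3}\big(\hat\mu(i,a),\hat\mu(i+3a,a)\big)-\phi_{a,2}\big(\hat\mu(i,a),\hat\mu(i+2a,a)\big)\Big\}.\nonumber
\end{align}
Like the leaf plot of \cite{Plomer}, it uses the cloud of all pairs of left and right velocity estimates. It makes no decision about any single change point.

\begin{proposition}[Error bound]\label{prop:master}
Let $\lambda\le1/400$ and $m\le N$, and assume the upper inequality in \eqref{eq:spec}. Suppose that the frames are exposures or that $p<2$. Then, for every type $A$ and all $b,\mu$,
\[
\E\,\err_A(\hat K(A))\le C\Big\{9^{-n}+W\exp(-m)+\frac{W\exp(2\Gamma)}{\sqrt N}\Big\},\qquad
\Gamma:=\frac{C_2\,n^2}{\rho^2(\beta m)^p},
\]
where $C$ and $C_2$ depend only on $p$.
\end{proposition}

Propositions \ref{prop:deconv} to \ref{prop:weights} are proved in Appendix \ref{app:tools}, and Proposition \ref{prop:master} in Appendix \ref{app:upper}.

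\subsection{Rates of convergence and their optimality}

We fix the absolute constants $C_0:=C_1+1$ and $\lambda_0:=\min\{1/400,\,1/(8C_0)\}$.

\begin{theorem}[Nearly parametric rate at every noise level]\label{thm:main}
Let $1<p\le3$ and $\lambda\le\lambda_0$, and let $\sigma,\delta>0$ be arbitrary. For both snapshots and exposures, there are $c>0$ and $N_0$, depending on $p,\kappa,\lambda,\sigma,\delta$, such that
\[
c\,N^{-1/2}\le R\le N^{-1/2+C_0\lambda}\qquad\text{for }N\ge N_0 .
\]
The upper bound is achieved by \eqref{eq:estimator} with $m=\lceil L/2\rceil$, $n=\lceil L/4\rceil$ and $\beta=\lambda^2/9$.
\end{theorem}

The next result is uniform in $\lambda$, $\sigma$ and $\delta$, and it includes the RW.

\begin{theorem}[Order of the minimax exponent]\label{thm:minimax}
Let $1\le p\le3$, and put $x:=\min\{1,\rho L^{(p-1)/2}\}$. There are $c,C,N_0>0$, depending only on $p$ and $\kappa$, such that the following holds for $\lambda\le\lambda_0$ and $N\ge N_0$.
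\begin{enumerate}
\item[(i)] If the frames are exposures or $p<2$, then $R\le CN^{-cx}$.
\item[(ii)] If $\rho\le1$, then $R\ge cN^{-Cx}$, for both snapshots and exposures.
\end{enumerate}
\end{theorem}

The lower bounds in both theorems already hold for estimating the total number of change points, when each of them has size at least $4\delta$. They are proved in Appendix \ref{app:lower}.

For the RW with $\rho\le1$, the optimal exponent is of order $\delta/(\sigma\sqrt\lambda)$. So Theorem \ref{thm:main} does not extend to $p=1$. Theorem \ref{thm:minimax} also gives the resolution limit. Under the assumptions of (i) and (ii), as $N\to\infty$,
\begin{equation}\label{eq:resolution}
R\to0\qquad\text{if and only if}\qquad\frac{\delta\,(\log N)^{(p+1)/2}}{\sigma\lambda^{p/2}}\to\infty .
\end{equation}
Relative to the standard error $\tau$, the resolution improves by the factor $\log N$ in the RW and by $\log^2N$ in the LW with exposures.

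\begin{remark}\label{rem:limits}
Appendix \ref{app:lower} yields two further facts for fixed parameters and large $N$.

(a) Every rule that labels the ticks as change points or repetitions makes at least $cN$ errors in expectation, for some $\mu$ whose changes all have size at least $4\delta$. This is so even if the rule is given the tick times. Hence Theorem \ref{thm:main} holds in a regime where consistent segmentation is impossible.

(b) If the Poisson clock is replaced by the regular ticks $t_j=j/\lambda$, then $R\ge c\exp(-C\rho\sqrt L)$, and no polynomial rate is possible. Thus well separated change points are harder to count than Poisson ones. The Poisson clock produces occasional very long sections, and these outweigh the difficulty caused by the short ones.
\end{remark}

In the LW, the weights $c_a$ can also be used to estimate the noise variance. The proof of the following result is in Appendix \ref{app:sigma}.

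\begin{proposition}[Unknown variance]\label{prop:sigma}
Consider the LW with snapshots or exposures, and fix $\lambda\le\lambda_0$ and $\delta,\bar\sigma,\bar r>0$. For every type $A$ there is an estimator, not depending on $\sigma$, whose expected error is at most $N^{-1/2+2C_0\lambda}$ for all large $N$. This holds uniformly over $A$, $b$, $\sigma\le\bar\sigma$ and all $\mu$ with $\sup_j\|\mu_j\|_2\le\bar r$.
\end{proposition}

\section{Application to movement direction and speed}\label{sec:appl}

Let $r,r'$ be the Euclidean lengths of $u,u'$, and let $\angle(u,u')\in[0,\pi]$ be the angle between them. For $r_0>0$ and $\alpha\in(0,\pi)$, the sets
\[
A_{\rm turn}:=\{r,r'\ge r_0,\ \angle(u,u')\ge\alpha\},\qquad A_{\rm speed}:=\{|r-r'|\ge r_0\}
\]
have positive distance from the diagonal. They are therefore types for small $\delta$. Theorem \ref{thm:main} gives the frequency of turns without knowledge of the speed changes, and the frequency of speed changes without knowledge of the turns. Varying $\alpha$ gives the tail counts of the turning angles, up to the tolerance.

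For an example without borderline cases, suppose that all speeds are at least $2r_0$, and that each turning angle is either at most $\pi/2$ or at least $3\pi/4$. Call the latter turns reversals. With $\alpha=5\pi/8$ and $\delta$ a small multiple of $r_0$, both $K(A_{\rm turn}^-)$ and $K(A_{\rm turn}^+)$ equal the number of reversals. In the LW, this number is then estimated with mean absolute error at most $N^{1/2+C_0\lambda}$ for large $N$, at any fixed noise level.

Similarly, suppose that changes of size at least $4\delta$ occur at the times of a Poisson process with unknown rate $\lambda'\le\lambda$, independent of the velocities. Under the conditions of Theorem \ref{thm:main}, $\hat K(A_0)/T$ estimates $\lambda'$ with mean absolute error at most $2\lambda N^{-1/2+C_0\lambda}$.

\section{Discussion}

Under Markovian switching, the frequency of each type of change can be learned much more accurately than the individual changes. The distinction between the LW and the RW drawn in \cite{Plomer} is decisive for this task. With subdiffusive noise, the exponent is within $C_0\lambda$ of $1/2$ at every noise level. With diffusive noise, it tends to zero as the noise grows.

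The results describe what is possible for long recordings. We have not optimized the constants or tested the estimator on data, and the bounds give no useful guarantee for a single track of a few hundred frames. A polynomial rate for an exact count $K(A)$ is obtained only if few change points lie near the boundary of $A$. Otherwise the guarantee refers to the interval $[K(A^-),K(A^+)]$.

Three questions remain open. First, we do not know whether the loss $C_0\lambda$ in Theorem \ref{thm:main} is necessary. Second, Theorem \ref{thm:minimax} gives the exponent only up to constant factors. Third, for snapshots with $p\ge2$ we have proved only the necessity part of \eqref{eq:resolution}. For the LW with snapshots and fixed $\lambda,\sigma$, part (i) can be applied with any exponent below $2$ in place of $p$, since it uses only the upper inequality in \eqref{eq:spec}. This shows that $\delta=L^{-\gamma}$ is attainable for $\gamma<3/2$, while (ii) excludes $\gamma\ge2$.

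\begin{appendix}

\section{Proofs of Propositions \ref{prop:deconv} to \ref{prop:weights}}\label{app:tools}

\begin{proof}[Proof of Proposition \ref{prop:deconv}]
For $|s|\le n^{-1/2}$ we have $(\sin s/s)^{2n}\ge(1-s^2/6)^{2n}\ge2/3$. The integral of this function over $\Rset$ is therefore at least $4/(3\sqrt n)$. Its integral over $|s|\ge3$ is at most $6\cdot9^{-n}/(2n-1)$. Hence each coordinate has modulus at least $\delta$ with $\chi$-probability at most $5\cdot9^{-n}$. This gives \eqref{eq:sandwich}.

Let $\mathcal B$ be the Banach space of bounded continuous functions on $\Rset^4$ whose Fourier transform is supported in $[-\Omega,\Omega]^4$, with the supremum norm. Then $\phi\in\mathcal B$. By Bernstein's inequality, $\partial_1,\ldots,\partial_4$ are commuting operators on $\mathcal B$ with norm at most $\Omega$. This proves the convergence of the series and both norm bounds. Translation by $\xi$ acts on $\mathcal B$ as $\exp(\xi^t\nabla)$. Since $\E\exp(\Omega\|\xi\|_1)<\infty$, we may take expectations term by term. We obtain $\E\exp(\xi^t\nabla)=\exp(\frac12\nabla^t\Sigma\nabla)$, which maps $\phi_\Sigma$ to $\phi$.
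\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
Condition on $\mathcal F_i$, and let $J(i)=j$. In the rescaled time $s=(t-i)/a$, the number of ticks in $(0,5)$ is Poisson with mean $5\lambda a$. Given that it equals $k$, the ticks are $k$ independent uniform points, and the velocities are $\mu_j,\ldots,\mu_{j+k}$. By \eqref{eq:split}, $F(i,a)$ is a function of the rescaled velocity path, and this function does not depend on $i$ or $a$. So the conditional mean of $F(i,a)$ is
\begin{equation}\label{eq:poisson}
U_j(a)=\sum_{k\ge0}u_k\exp(-5\lambda a)\frac{(5\lambda a)^k}{k!},
\end{equation}
where the numbers $u_k\in[-1,1]$ do not depend on $i$ or $a$. Differentiation in $a$ replaces $u_k$ by $5\lambda(u_{k+1}-u_k)$. This proves the bound on the derivatives. Since $u_0=0$, it also gives $U_j'(0)=5\lambda u_1$.

To compute $u_1$, let the only tick be at rescaled time $s$. Define
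\[
\varphi(s):=\phi\Big(\mu_j,\ \mu_{j+1}+(\mu_j-\mu_{j+1})\int_{-\infty}^{s-2}w\Big).
\]
If $s<2$, both right averages equal $\mu_{j+1}$, and $F(i,a)=0$. If $s>2$, the left average equals $\mu_j$, and $F(i,a)=\varphi(s-1)-\varphi(s)$. Therefore
\[
5u_1=\int_2^5\big(\varphi(s-1)-\varphi(s)\big)\,ds=\int_1^2\varphi-\int_4^5\varphi=\phi(\mu_j,\mu_{j+1})-\phi(\mu_j,\mu_j).\qedhere
\]
\end{proof}

For the weights we use a result of Coppersmith and Rivlin \cite{CR}.

\begin{theorem}\label{thm:CR}
There are absolute constants $B_1,B_2$ with the following property. If $k\ge m$ and a real polynomial $P$ of degree at most $m$ satisfies $|P|\le1$ at the integers $0,\ldots,k$, then $|P|\le B_1\exp(B_2m^2/k)$ on $[0,k]$.
\end{theorem}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
The definitions give
\begin{equation}\label{eq:H}
H\ge4m,\qquad \frac{m}{200}\le\lambda H\le\frac m{100},\qquad h\le H/2 .
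\end{equation}
Let $P$ have degree at most $m$, with $|P|\le1$ at $h,\ldots,H$. By Theorem \ref{thm:CR}, $|P|\le B_1\exp(2B_2m^2/H)$ on $[h,H]$. Let $\mathsf T_m$ be the Chebyshev polynomial. By its extremal property, passing from $[h,H]$ to $[0,H]$ increases the bound by at most the factor
\[
\mathsf T_m\Big(1+\frac{2h}{H-h}\Big)\le\exp\big(3m\sqrt{h/H}\big).
\]
Here we used $\mathsf T_m(1+y)\le\exp(m\sqrt{2y})$. Markov's inequality for polynomials gives $|P'(0)|\le2m^2H^{-1}\sup_{[0,H]}|P|$. Now $m^2/H\le200\lambda m$, and
\[
m\sqrt{h/H}\le m\sqrt\beta+m/\sqrt H\le m\sqrt\beta+1+m^2/H .
\]
Hence $|P'(0)|\le CW/H$ with $C_1:=200(2B_2+3)$. The functional $P\mapsto P'(0)$ thus has norm at most $CW/H$ on a subspace of $\ell^\infty(\{h,\ldots,H\})$. Its Hahn--Banach extension provides the weights.
\end{proof}

\section{Proof of the upper bounds}\label{app:upper}

\subsection{Proof of Proposition \ref{prop:master}}

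We pass from $\hat K(A)$ to the counts in five steps. Constants depend only on $p$.

\paragraph{Step 1: the noise.}
Let $\nu=1$ for snapshots and $\nu=2$ for exposures. Each coordinate of $(\xi(i,a))_i$ arises from the noise increments by applying a moving average of length $a$ exactly $\nu$ times. It is stationary with spectral density
\[
f_a(\omega)=\left|\frac{\sin(a\omega/2)}{a\sin(\omega/2)}\right|^{2\nu}f(\omega)\le\sigma^2|\omega|^{p-1}\min\Big\{1,\Big(\frac{\pi}{a|\omega|}\Big)^{2\nu}\Big\}.
\]
Since $p\le3$, we have $\sup f_a\le\pi^2\sigma^2a^{1-p}$. By assumption $p<2\nu$, so the variance $s_a^2=(2\pi)^{-1}\int f_a$ is at most $C\sigma^2a^{-p}$. All windows satisfy $a\ge\beta m/(200\lambda)$. We can therefore choose $C_2$ such that
\[
4\Omega^2s_a^2\le\Gamma\quad\text{and}\quad\sigma^2\Omega^2a^{-p}\le\Gamma\qquad\text{for }h\le a\le H .
\]
The covariance matrix that defines $\phi_{a,l}$ has at most eight nonzero entries, each of modulus at most $s_a^2$. Proposition \ref{prop:deconv} gives $\|\partial_k\phi_{a,l}\|_\infty\le\Omega\exp(\Gamma)$ and
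\[
\E[G_a\mid J]=\sum_{i=1}^{T'}F(i,a).
\]

Given the clock, $G_a$ is a function of at most $2T$ jointly normal variables, the coordinates of the $\xi(i,a)$. Their covariance matrix has operator norm at most $\sup f_a$. Each of them occurs at most four times in $G_a$, so each partial derivative is bounded by $4\Omega\exp(\Gamma)$. The Gaussian Poincar\'e inequality yields
\[
\Var(G_a\mid J)\le\pi^2\sigma^2a^{1-p}\cdot2T\cdot16\,\Omega^2\exp(2\Gamma)\le CTa\exp(4\Gamma).
\]

\paragraph{Step 2: the clock within the windows.}
The variable $F(i,a)-U_{J(i)}(a)$ is $\mathcal F_{i+5a}$-measurable, has conditional mean zero given $\mathcal F_i$, and has second moment at most one. These variables are thus uncorrelated at lags of at least $5a$. Their sum over $i\le T'$ has second moment at most $10aT$. Combining this with Step 1, Proposition \ref{prop:weights} and \eqref{eq:H}, we get
\begin{align}
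\E\Big|\hat K(A)-\sum_{i=1}^{T'}\sum_ac_aU_{J(i)}(a)\Big|&\le\frac{CW}H\sqrt{TH}\exp(2\Gamma)\nonumber\\
&\le CW\exp(2\Gamma)\sqrt N .\label{eq:step2}
\end{align}

\paragraph{Step 3: the extrapolation.}
The weights are exact for the Taylor polynomial of $U_j$ at zero of degree $m$. Since $10\lambda H\le m/10$ and $m!\ge(m/3)^m$, we have
\begin{equation}\label{eq:taylor}
\frac{(10\lambda H)^m}{m!}\le\frac{(m/10)^m}{m!}\le\exp(-m).
\end{equation}
Proposition \ref{prop:window} therefore gives, for every $j$,
\begin{equation}\label{eq:step3}
\Big|\sum_ac_aU_j(a)-\lambda\psi_j\Big|\le\frac{CW}H\cdot\frac{(10\lambda H)^{m+1}}{(m+1)!}\le C\lambda W\exp(-m).
\end{equation}
The sum of these errors over $i$ is at most $CNW\exp(-m)$.

\paragraph{Step 4: from frames to ticks.}
Let $\Psi(j):=\sum_{k<j}\psi_k$. We claim that
\begin{equation}\label{eq:step4}
\E\Big|\lambda\sum_{i=1}^{T'}\psi_{J(i)}-\Psi(J(T))\Big|\le C(\sqrt N+m).
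\end{equation}
Let $D$ be the forward difference operator on sequences. Its norm on $\ell^\infty$ is two, $D\Psi=\psi$, and $\|\psi\|_\infty\le1$. The function
\[
B(z):=\frac1{\exp(z)-1}-\frac1z=-\frac12+\frac z{12}-\frac{z^3}{720}+\cdots
\]
has Taylor coefficients with absolute sum less than one. Put $\tilde\Psi:=\Psi+\lambda B(\lambda D)\psi$. Then $\|\tilde\Psi-\Psi\|_\infty\le\lambda$, and $D\tilde\Psi=(1+\lambda DB(\lambda D))\psi$ is bounded by two.

The clock has generator $\lambda D$, and $(1+zB(z))\int_0^1\exp(tz)\,dt=1$. By Dynkin's formula,
\[
\E\big[\tilde\Psi(J(i+1))-\tilde\Psi(J(i))\mid\mathcal F_i\big]=\lambda\int_0^1\big(\exp(t\lambda D)D\tilde\Psi\big)(J(i))\,dt=\lambda\psi_{J(i)} .
\]
So $\tilde\Psi(J(T'+1))-\tilde\Psi(J(1))-\lambda\sum_{i\le T'}\psi_{J(i)}$ is a sum of $T'$ martingale differences. Each has variance at most $4\,\E J(1)^2\le8\lambda$. The intervals $[0,1]$ and $[T'+1,T]$ together contain $5\lambda H\le m$ ticks on average, and each tick changes $\Psi$ by at most one. This proves \eqref{eq:step4}.

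\paragraph{Step 5: the smoothing.}
Since $A$ is a type, \eqref{eq:sandwich} gives $0\le\phi(u,u)\le20\cdot9^{-n}$ for all $u$. Applying \eqref{eq:sandwich} also to $\phi(\mu_j,\mu_{j+1})$, we find
\[
\dist\big(\Psi(J(T)),[K(A^-),K(A^+)]\big)\le40\cdot9^{-n}J(T).
\]
We take expectations, add the errors from \eqref{eq:step2}, \eqref{eq:step3} and \eqref{eq:step4}, and divide by $N$. As $m\le W$, the assertion follows.\hfill$\square$

\subsection{The upper bounds in Theorems \ref{thm:main} and \ref{thm:minimax}}

For Theorem \ref{thm:main}, note that the upper inequality in \eqref{eq:spec} for $p\ge2$ implies $f(\omega)\le(\pi\sigma)^2|\omega|^{1/2}$. In that case we replace $(p,\sigma)$ by $(3/2,\pi\sigma)$, which does not alter the estimator. Proposition \ref{prop:master} then applies to both recording schemes, with some $p\in(1,2)$. For the stated $m,n,\beta$ we have $9^{-n}\le N^{-1/2}$, $\exp(-m)\le N^{-1/2}$, and
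\begin{equation}\label{eq:WG}
W=N^{C_0\lambda/2+o(1)},\qquad\Gamma=\mathrm O(L^{2-p})=o(L).
\end{equation}
The risk is at most $N^{-1/2+C_0\lambda/2+o(1)}$, which proves the upper bound.

For Theorem \ref{thm:minimax}(i), take $m=\lceil L/2\rceil$ and $\beta=1/576$. Then $C_1\lambda+3\sqrt\beta\le1/4$, so $W\le CN^{1/4}$. Take $n=\lfloor c_1xL\rfloor$. Since $x^2\le\rho^2L^{p-1}$,
\[
\Gamma\le C_2c_1^2(2/\beta)^pL\le L/16
\]
for a small $c_1>0$ depending only on $p$. If $n\ge1$, Proposition \ref{prop:master} gives $R\le C(N^{-c_1x}+N^{-1/8})$. If $n=0$, then $N^{-c_1x}\ge\exp(-1)$, and it suffices that the estimator $\hat K=0$ has risk at most one.\hfill$\square$

\section{Proof of the lower bounds}\label{app:lower}

In this appendix, constants depend only on $\kappa$ unless stated otherwise.

\subsection{Reduction to independent observations}

Let $\Delta:=4\delta$. Let $\theta_0,\theta_1,\ldots$ be independent with a common law $\Pi$ on $\{0\}\cup\{|\theta|\ge\Delta\}$. Let $\zeta_0,\zeta_1,\ldots$ be independent $\mathcal N(0,\tau^2)$ variables, independent of the $\theta_k$. We draw the velocities independently of the clock and the noise as
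\[
\mu_{2k}=\big(\zeta_k,\,(-1)^k\Delta\big),\qquad\mu_{2k+1}=\big(\zeta_k+\theta_k,\,(-1)^k\Delta\big).
\]
Every change has size at least $\Delta$. With $k^*:=\lceil J(T)/2\rceil$, both $K(A_0^-)$ and $K(A_0^+)$ equal
\[
K:=\lfloor J(T)/2\rfloor+\#\{k<k^*:\theta_k\ne0\}.
\]
It suffices to bound $\Prob(|\hat K-K|\ge z)$ from below, for suitable $z$, under such a prior or a mixture of two.

We take $b$ uniform on a large square. As the square grows, the joint law of $X_1$ and the triple (clock, velocities, noise) approaches a product law in total variation. We may therefore restrict attention to randomized estimators based on the increments $X_i-X_{i-1}$.

Write $\ell_k:=t_{2k+2}-t_{2k}$ for the duration of the $k$th pair of sections. The role of $\zeta_k$ is to mask the effect of $\theta_k$ on all later positions.

\begin{proposition}\label{prop:reduction}
Fix the ticks, a number $y\ge1$ and a finite set $S$ of indices with $\ell_k+1\le y/\lambda$ for $k\in S$. Put $I:=(1+y^p/\kappa)/\tau^2$. Given $(\theta_k)$, let $Y_k\sim\mathcal N(\theta_k,1/I)$, $k\in S$, be independent. Then the increments of the track can be generated, with their correct conditional law given $(\theta_k)$, from $(Y_k)_{k\in S}$, $(\theta_k)_{k\notin S}$ and independent random variables.
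\end{proposition}

\begin{proof}
The second coordinate does not involve $(\theta_k)$, so we consider only the first. Put $\alpha_k:=(t_{2k+2}-t_{2k+1})/\ell_k$. The mean velocity over the $k$th pair is $\eta_k:=\zeta_k+\alpha_k\theta_k$. Let $g_k$ be the continuous function that vanishes outside $[t_{2k},t_{2k+2}]$ and has slope $-\alpha_k$ on the first section and $1-\alpha_k$ on the second. The expected process is the sum of $\sum_k\theta_kg_k$ and a continuous path with slope $\eta_k$ on the $k$th pair.

Let $\theta:=(\theta_k)_{k\in S}$ and $g:=\sum_{k\in S}\theta_kg_k$, and define $\bar g_i$, $i\in\Zset$, as in \eqref{eq:frames}. It suffices to generate the vector
\[
\Big((\eta_k)_{k\in S},\ (\bar g_i-\bar g_{i-1}+\varepsilon_i-\varepsilon_{i-1})_{2\le i\le T}\Big).
\]
Given $\theta$, it has a law $\mathcal N(Q\theta,\Sigma)$, with matrices $Q$ and $\Sigma$ that do not depend on $\theta$. Its two blocks are independent. We claim that
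\begin{equation}\label{eq:gram}
\theta^tQ^t\Sigma^{-1}Q\theta\le I\|\theta\|_2^2 .
\end{equation}
Then $\Sigma-QQ^t/I$ is positive semidefinite, and the sum of $QY$ and an independent $\mathcal N(0,\Sigma-QQ^t/I)$ vector has the required law.

The first block contributes at most $\|\theta\|_2^2/\tau^2$ to \eqref{eq:gram}. For the second block, note that the $g_k$ live on nonoverlapping intervals, with $|g_k'|\le1$ and $|g_k|\le\ell_k$. It follows that
\[
\sum_i\bar g_i^2\le(y/\lambda)^3\|\theta\|_2^2,\qquad\sum_i(\bar g_i-\bar g_{i-1})^2\le\int(g')^2\le(y/\lambda)\|\theta\|_2^2 .
\]
The first bound uses Jensen's inequality for exposures. For snapshots it uses that the $k$th pair contains at most $\ell_k+1$ integers. The second bound holds because $\bar g_i-\bar g_{i-1}$ is the average of $g'$ against a uniform or triangular density whose integer translates sum to one.

Let $\hat g$ be the Fourier series of $(\bar g_i)$, and let $d(\omega):=|2\sin(\omega/2)|\le|\omega|$. The contribution of the second block is the largest ratio of squared mean to variance among linear combinations of its entries. By the Cauchy--Schwarz inequality, this is at most $(2\pi)^{-1}\int d^2|\hat g|^2/f$. Using \eqref{eq:spec}, H\"older's inequality and Parseval's identity, we bound it by
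\begin{align*}
\frac1{2\pi\kappa\sigma^2}\int_{-\pi}^\pi d^{3-p}|\hat g|^2
&\le\frac1{\kappa\sigma^2}\Big(\sum_i\bar g_i^2\Big)^{(p-1)/2}\Big(\sum_i(\bar g_i-\bar g_{i-1})^2\Big)^{(3-p)/2}\\
&\le\frac{y^p}{\kappa\tau^2}\|\theta\|_2^2 .
\end{align*}
This proves \eqref{eq:gram}.
\end{proof}

\subsection{Two priors with equal moments}

\begin{proposition}\label{prop:moments}
There are $c_2,C_3,N_1>0$ with the following property. Let $N\ge N_1$, $y\ge1$ and $\rho^2y^p\le c_2L$. Then there is a prior for $\mu$ such that every randomized estimator based on the increments satisfies
\[
\Prob\Big(|\hat K-K|\ge\frac N{16}\exp\big(-C_3\rho\sqrt{Ly^p}\big)\ \Big|\ \text{ticks}\Big)\ge\frac13
\]
whenever $N/4\le k^*\le N$ and $\ell_k+1\le y/\lambda$ for all $k<k^*$.
\end{proposition}

\begin{proof}
Let $I$ be as in Proposition \ref{prop:reduction}, and put $n:=\lceil2L\rceil$ and $V^2:=n/(8I)$. Then $\Delta/V\le C\rho\sqrt{y^p/L}$. We choose $c_2$ so small that $\Delta/V\le1/36$.

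Let $z_0,\ldots,z_n$ be the extremal points of $\mathsf T_n$, transferred to $[\Delta^2,V^2]$. Let $l_0,\ldots,l_n$ be the Lagrange weights for evaluation at zero. They alternate in sign, so
\[
1\le\sum_j|l_j|=\mathsf T_n\Big(\frac{V^2+\Delta^2}{V^2-\Delta^2}\Big)\le\Big(\frac{V+\Delta}{V-\Delta}\Big)^n\le\exp(9L\Delta/V).
\]
Consider the signed measure with mass $1$ at zero and mass $-l_j/2$ at each of $\pm\sqrt{z_j}$. It annihilates all polynomials of degree at most $2n+1$. Its positive and negative parts both have mass $(1+\sum_j|l_j|)/2$. Normalizing them gives laws $\Pi_1,\Pi_0$ on $\{0\}\cup\{\Delta\le|\theta|\le V\}$ with equal moments up to order $2n+1$. They satisfy $\Pi_0\{0\}=0$ and
\[
\epsilon:=\Pi_1\{0\}\ge\exp(-9L\Delta/V)\ge\max\big\{N^{-1/4},\ \exp(-C_3\rho\sqrt{Ly^p})\big\}.
\]

We expand the densities of the two laws of $Y_k$, relative to $\mathcal N(0,1/I)$, in Hermite polynomials. By the Cauchy--Schwarz inequality, their $L^1$ distance is at most
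\[
\Big(\sum_{j\ge2n+2}\frac{4(IV^2)^j}{j!}\Big)^{1/2}\le\Big(4\sum_{j\ge2n+2}(3/16)^j\Big)^{1/2}\le\exp(-n)\le N^{-2}.
\]
Apply Proposition \ref{prop:reduction} with $S=\{0,\ldots,k^*-1\}$. The $\theta_k$ with $k\ge k^*$ do not affect the path on $[0,T]$ and can be set to zero. Hence, given the ticks, the laws of the increments under $\Pi_0$ and $\Pi_1$ are within $1/N$ in total variation.

Our prior chooses $\Pi_0$ or $\Pi_1$ with probability $1/2$. It does not depend on the ticks. Any test between the two choices errs with probability at least $(1-1/N)/2$. The two conditional means of $K$ differ by $\epsilon k^*\ge\epsilon N/4$, and the conditional variances are at most $N/4$. By Chebyshev's inequality, $K$ is within $\epsilon N/32$ of its conditional mean with probability at least $1-256/\sqrt N$. If in addition $|\hat K-K|<\epsilon N/16$, the test that selects the mean closer to $\hat K$ is correct. This proves the assertion for large $N$.
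\end{proof}

\subsection{The lower bounds in Theorems \ref{thm:main} and \ref{thm:minimax}}

We first show that
\begin{equation}\label{eq:floor}
R\ge cN^{-1/2}\qquad\text{for }N\ge N_0,
\end{equation}
where $c$ and $N_0$ depend only on $\kappa$ and an upper bound for $\rho$. Let $\Pi$ be uniform on $\{0,\Delta\}$, and let $S:=\{k<\lfloor N/4\rfloor:\ell_k\le2/\lambda\}$. The $\lambda\ell_k$ are independent Gamma variables with shape two, so $\Prob(\lambda\ell_k\le2)>0.59$. With probability tending to one, we thus have $k^*\ge N/4$ and $|S|\ge N/8$.

Apply Proposition \ref{prop:reduction} with $y=3$. Since $\Delta\sqrt I\le C\rho$, the laws $\mathcal N(0,1/I)$ and $\mathcal N(\Delta,1/I)$ have a common part of mass $q>0$, where $q$ depends only on $\kappa$ and the bound for $\rho$. We can therefore generate $Y_k$ by first tossing an independent coin with success probability $q$. After a success, $Y_k$ is drawn from a law that does not depend on $\theta_k$. With probability tending to one, the number $s$ of successes is at least $qN/16$.

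Now reveal the ticks, the coins, the $Y_k$, and all $\theta_k$ except those belonging to successes. Given this information, $K$ is a known number plus a binomial variable with parameters $s$ and $1/2$. Its point masses are at most $s^{-1/2}$. For $s\ge16$, it follows that $|\hat K-K|\ge\sqrt s/8$ with conditional probability at least $1/2$. This proves \eqref{eq:floor} and completes the proof of Theorem \ref{thm:main}. It also proves Remark \ref{rem:limits}(a), because any rule mislabels half of these $s$ ticks on average.

For Theorem \ref{thm:minimax}(ii), note that $\Prob(\lambda\ell_k>3L)=(1+3L)N^{-3}$. With probability tending to one, the ticks therefore satisfy the conditions of Proposition \ref{prop:moments} with $y=4L$. There is $c_3\in(0,1)$ such that $x\le c_3$ implies $\rho^2y^p\le c_2L$. In this case the proposition gives $R\ge c\exp(-CxL)=cN^{-Cx}$. If $x>c_3$, then \eqref{eq:floor} gives $R\ge cN^{-x/(2c_3)}$.

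Finally, the regular ticks $t_j=j/\lambda$ satisfy the conditions of Proposition \ref{prop:moments} with $y=3$. This proves Remark \ref{rem:limits}(b).\hfill$\square$

\section{Proof of Proposition \ref{prop:sigma}}\label{app:sigma}

We use $m,n,\beta$ from Theorem \ref{thm:main}, which do not depend on $\sigma$. We compute $\Gamma$ with $\bar\sigma$ in place of $\sigma$. Then \eqref{eq:WG} and the upper bound of Theorem \ref{thm:main} hold uniformly in $\sigma\le\bar\sigma$. Also $H=\mathrm O(L)$, so fixed powers of $H$ are $N^{o(1)}$.

In the LW, $s_a^2=2\sigma^2a^{-\nu-1}$, with $\nu$ as in Appendix \ref{app:upper}. For $l=2,3$, the errors $\xi(i,a)$ and $\xi(i+la,a)$ involve different frames and are independent. Define
\[
Q(i,a):=\frac{a^{\nu+2}}8\,\|\hat\mu(i+2a,a)-\hat\mu(i,a)\|_2^2,\qquad
\tilde\sigma^2:=\frac1{T'}\sum_{i=1}^{T'}\sum_{a=h}^Hc_aQ(i,a).
\]
Let $\mathcal G_i$ be generated by $\mathcal F_i$ and $Z_1,\ldots,Z_{i-1}$. The scaling argument that led to \eqref{eq:poisson} gives
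\[
\E[Q(i,a)\mid\mathcal G_i]=\sigma^2a+a^{\nu+2}\tilde U_{J(i)}(a),\qquad|\tilde U_j^{(k)}|\le\bar r^2(10\lambda)^k .
\]
If $\tilde U_j$ is replaced by its Taylor polynomial of degree $m-\nu-2$, the conditional mean becomes a polynomial of degree at most $m$ with derivative $\sigma^2$ at zero. By \eqref{eq:taylor}, the replacement changes it on $[0,H]$ by at most
\[
H^{4}\bar r^2\frac{(m/10)^{m-\nu-1}}{(m-\nu-1)!}\le1000\,H^4\bar r^2\exp(-m).
\]
The variables $Q(i,a)-\E[Q(i,a)\mid\mathcal G_i]$ have second moments at most $N^{o(1)}$ and are uncorrelated at lags of at least $5a$. Hence
\[
\E|\tilde\sigma^2-\sigma^2|\le WN^{-1/2+o(1)} .
\]
The projection $\hat\sigma^2$ of $\tilde\sigma^2$ onto $[0,\bar\sigma^2]$ satisfies the same bound.

We use \eqref{eq:estimator} with $\hat\sigma^2$ in place of $\sigma^2$. We have $\phi_{a,l}=\exp(-\sigma^2\Lambda_a)\phi$, where the operator $\Lambda_a:=a^{-\nu-1}\nabla^t\nabla$ has norm at most $\Gamma/\bar\sigma^2$ on $\mathcal B$. As a function of $\sigma^2\in[0,\bar\sigma^2]$, $\phi_{a,l}$ is therefore Lipschitz in the supremum norm, with constant $\Gamma\exp(\Gamma)/\bar\sigma^2=N^{o(1)}$. For every realization, the substitution changes $\hat K(A)/N$ by at most $WN^{o(1)}|\hat\sigma^2-\sigma^2|$. The additional risk is at most
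\[
W^2N^{-1/2+o(1)}=N^{-1/2+C_0\lambda+o(1)} .
\]
Together with Theorem \ref{thm:main}, this proves the assertion.\hfill$\square$

\end{appendix}

\end{document}
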